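# UNIQUENESS OF PHASE RETRIEVAL WITH STRUCTURED MODULATIONS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks when finitely many masks, each a finite sum of exponentials, determine every square integrable time-limited signal, up to a constant phase, from Fourier intensities on a regular grid. It is shown that no algorithm can decide this for masks with rational data: the problem is $\Pi^0_2$-complete. As a single mask coefficient runs through $[0,1]$, the values for which all signals are determined can form any $G_\delta$ set, and no other kind of set. For every $\epsilon>0$, both results hold at sampling rates below $6+\epsilon$ times the rate of innovation. Arbitrary $G_\delta$ sets also occur without masks, when the generator of a modulation-invariant space is varied. Finally, masks of the above form cannot determine all time-limited signals at less than three times the rate of innovation.

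*Index Terms*— Phase retrieval, sampling, structured modulations, modulation-invariant spaces, computability

## 1. INTRODUCTION

An optical detector in the far field records the intensity $|\hat x(\omega)|^2$ of an object $x$, but not the phase of $\hat x$. A common remedy is to place several known masks behind the object and to sample each resulting pattern. Given the masks and the sampling grid, one would like to know whether two different objects can still produce the same data.

In finite dimensions this question has usable answers. For real signals, uniqueness is equivalent to the complement property [1]. For complex signals there are algebraic criteria [2, 3]. By Tarski's theorem [4], uniqueness is decidable for rational measurement vectors, and in a linear one-parameter family it holds on a finite union of intervals. Hardness results such as [5] concern running time, not decidability.

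In infinite dimensions, Thakur [6] showed that unsigned samples at twice the Nyquist rate determine real bandlimited signals. The complement property remains necessary for complex signals [7]. Pohl, Yang and Boche [8] used *structured modulations*, i.e. masks which are finite sums of exponentials, to recover almost every complex time-limited signal at four times the Nyquist rate. Pohl, Yapar, Boche and Yang [9] carried this over to modulation-invariant spaces. Lai, Littmann and Weber [10] gave a sufficient condition under which such masks determine every time-limited signal.

Two general questions are raised in [9, Sec. 3]. Which conditions on the measurement functionals make recovery possible for every signal? And can the signals of a modulation-invariant space be recovered without masks?

The present paper shows that the first question has no algorithmic answer, already for time-limited signals and the masks of [8, 9]. The reason is that every $G_\delta$ condition on one coefficient is the exact recovery condition of some system. For instance, there is a system which determines all signals if and only if one of its coefficients is transcendental. Arbitrary $G_\delta$ conditions arise in the second question as well. We also prove a necessary condition which holds for all structured modulations: the sampling rate must be at least three times the rate of innovation, whereas the complement property only gives a factor of two.

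The simulation of Turing machines by piecewise affine dynamics is a known technique [11, 12]. The new step is Theorem 4, which realizes the square summable solutions of a nonlinear recurrence as the ambiguities of a system of masks and excludes all other ambiguities.

## 2. SIGNAL MODEL AND NOTATIONS

**Notations** We write $\hat x(\omega)=\int x(t)e^{-i\omega t}dt$, $(\mathrm T_a x)(t)=x(t-a)$, and $E_\lambda(t)=e^{-i\lambda t}$ for $\lambda\in\mathbb C$. Functions in $L^2[a,b]$ are extended by zero to $\mathbb R$.

**The Signal Space** The modulation-invariant space $\mathcal G_\tau$ with generator $g$ is the closed span of $\{g(t)e^{in\tau t}\}_{n\in\mathbb Z}$ in $L^2(\mathbb R)$. Its rate of innovation is $1/\tau$. Except in Section 5 we work with $L^2[0,2\pi]$, whose rate of innovation is $1$. Every other bounded interval reduces to this one by translation and dilation.

**Measurement Systems** A *system* consists of a sampling interval $\beta>0$ and finitely many masks
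$$p_m=\sum_k\alpha_{m,k}E_{\lambda_k},\qquad m=1,\dots,M, \tag{1}$$
where the sums are finite and $\alpha_{m,k},\lambda_k\in\mathbb C$. Its *sampling rate* is $R=M/\beta$, and its measurements are
$$c_n^{(m)}(x)=|\widehat{p_mx}(n\beta)|^2=\Big|\sum_k\alpha_{m,k}\,\hat x(n\beta+\lambda_k)\Big|^2,\qquad n\in\mathbb Z .$$
The system is *injective* if any two signals $x,y\in L^2[0,2\pi]$ with the same measurements satisfy $y=e^{i\theta}x$ for some real $\theta$. It is *rational* if $\beta,\lambda_k\in\mathbb Q$ and $\alpha_{m,k}\in\mathbb Q+i\mathbb Q$.

**Parameter Sets** A set $\Omega\subset[0,1]$ is a $G_\delta$ set if
$$\Omega=[0,1]\cap\bigcap_{j\ge1}\bigcup_{l\ge1}J_{j,l} \tag{2}$$
with open, possibly empty, intervals $J_{j,l}$ having rational endpoints. It is *effective* if the intervals can be chosen so that an algorithm computes $J_{j,l}$ from $(j,l)$.

A decision problem is in $\Pi^0_2$ if it has the form "for every $l$ there is an $N$ such that a decidable relation holds". It is $\Pi^0_2$-*complete* if, in addition, every problem in $\Pi^0_2$ reduces to it by a computable map. Whether a Turing machine halts on all inputs is such a problem [13].

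## 3. CONDITIONS FOR SIGNAL RECOVERY

**Theorem 1:** *Let $\Omega\subset[0,1]$ and $\epsilon>0$. The following statements are equivalent.*

*(a) $\Omega$ is a $G_\delta$ set.*

*(b) There are systems $\mathcal S_r$, $r\in[0,1]$, with fixed $M,\beta,\lambda_k$ and with coefficients depending continuously on $r$, such that $\mathcal S_r$ is injective exactly for $r\in\Omega$.*

*(c) There is such a family with integer $\beta$, rational $\lambda_k$ and $R<6+\epsilon$, in which only one mask depends on $r$. This mask has the form $E_\lambda+E_{\lambda'}-rE_{\lambda''}$.*

*If $\Omega$ is effective, then all other coefficients in (c) can be taken from $\mathbb Q+i\mathbb Q$.*

Clearly (c) implies (b). That (b) implies (a) is shown in the Appendix, and the family in (c) is constructed in Section 4.

**Example 1:** For every nonzero integer polynomial, one can list the rational intervals which contain none of its roots. So the transcendental numbers in $[0,1]$ form an effective $G_\delta$ set. Hence there is a system whose data are all rational except for one coefficient $r\in[0,1]$, and which is injective if and only if $r$ is transcendental.

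**Corollary 2:** *Injectivity of rational systems is $\Pi^0_2$-complete, and in particular undecidable. For every $\epsilon>0$, this holds already for the members $\mathcal S_{2^{-k}}$, $k\in\mathbb N$, of one fixed family with $R<6+\epsilon$.*

*Proof:* Membership in $\Pi^0_2$ is part of Lemma 9 in the Appendix. Let $U_{k,j}=(-1,2)$ if the $k$th Turing machine halts on input $j$, and let $U_{k,j}=(-1,2)\setminus\{2^{-k}\}$ otherwise. To enumerate $U_{k,j}$, list $(-1,2^{-k})$ and $(2^{-k},2)$, run the machine, and add $(-1,2)$ if it halts. Thus $\Omega=[0,1]\cap\bigcap_{k,j}U_{k,j}$ is effective. It contains $2^{-k}$ if and only if the $k$th machine halts on all inputs. Now apply Theorem 1. ∎

*Remark:* It follows that neither the injective nor the non-injective rational systems can be enumerated by an algorithm. So neither property can be characterized by the existence of a finite, mechanically checkable certificate.

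## 4. CONSTRUCTION OF THE MASKS

The construction has four steps. First we reduce all ambiguities to a single kind: a short signal may be confused with its own translate. Then we force the Fourier samples of this short signal to obey a prescribed recurrence. In the last two steps, the recurrence is made to run a program.

Fix an integer $d\ge1$ and a number $s>2$ with $s-\frac14\in\mathbb Z$. Set
$$\beta=4sd\in\mathbb N,\qquad t_0=2\pi-\frac{2\pi}{s},\qquad h=\frac{2\pi}{t_0}=\frac{s}{s-1},\qquad w(\omega)=e^{-it_0\omega}.$$
If $z\in L^2[0,2\pi/s]$, then $z$ and $\mathrm T_{t_0}z$ lie in $L^2[0,2\pi]$ and have disjoint supports. The Fourier transform of $\mathrm T_{t_0}z$ is $w\hat z$. Moreover,
$$w(\omega+h)=w(\omega),\qquad w(\omega+\tfrac12)\ne w(\omega),\qquad w(ks)=(-i)^k\quad(k\in\mathbb Z). \tag{3}$$

### 1. Reduction to a Translation

The first group consists of the $6\beta$ masks
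$$E_\lambda,\quad E_\lambda+E_{\lambda+h},\quad E_\lambda+iE_{\lambda+h},\qquad \lambda=0,\tfrac12,1,\dots,\beta-\tfrac12. \tag{A}$$
Measurements of this type are known to leave a periodic unimodular factor of $\hat x$ undetermined [10, 14]. For $h<1$ this factor would be constant [10]. Our $h$ is slightly larger than $1$.

**Lemma 3:** *Let $x,y\in L^2[0,2\pi]$ have the same measurements under (A), and suppose that $y$ is not a unimodular multiple of $x$. Then there are a nonzero $z\in L^2[0,2\pi/s]$ and a real $\kappa\neq0$ such that every linear functional $\Lambda$ on $L^2[0,2\pi]$ satisfies*
$$|\Lambda x|^2-|\Lambda y|^2=\kappa\big(|\Lambda z|^2-|\Lambda \mathrm T_{t_0}z|^2\big). \tag{4}$$

*Proof:* The functions $|\hat x(\omega)|^2$, $|\hat x(\omega)+\hat x(\omega+h)|^2$ and $|\hat x(\omega)+i\hat x(\omega+h)|^2$ are Fourier transforms of autocorrelations supported in $[-2\pi,2\pi]$. So they are determined by their values on $\frac12\mathbb Z$, which are the measurements under (A). By polarization,
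$$|\hat x(\omega)|=|\hat y(\omega)|,\qquad \hat x(\omega)\overline{\hat x(\omega+h)}=\hat y(\omega)\overline{\hat y(\omega+h)}\qquad(\omega\in\mathbb R).$$
In particular $x\neq0$. Since $\hat x$ is entire, it has no zero on $\omega+h\mathbb Z$ for all but countably many $\omega$. On each such coset, $\hat y/\hat x$ is a unimodular constant.

Write $x=x_0+\mathrm T_{t_0}x_1$ with $x_0\in L^2[0,t_0]$ and $x_1\in L^2[0,2\pi/s]\subset L^2[0,t_0]$. Decompose $y$ in the same way. Then
$$\hat x(\omega+kh)=\int_0^{t_0}\big(x_0(t)+w(\omega)x_1(t)\big)e^{-i\omega t}e^{-ikht}\,dt ,$$
and the functions $e^{-ikht}$ are complete in $L^2[0,t_0]$. Hence, for all but countably many $w$ on the unit circle,
$$y_0+wy_1=\zeta(w)\,(x_0+wx_1)\quad\text{with}\quad|\zeta(w)|=1. \tag{5}$$
Using two values of $w$, we see that $y_0,y_1\in\operatorname{span}\{x_0,x_1\}$.

Suppose that $x_0,x_1$ are linearly independent, and write $y_j=a_jx_0+b_jx_1$. Then (5) gives $w(a_0+wa_1)=b_0+wb_1$ for infinitely many $w$. So $a_1=b_0=0$ and $a_0=b_1=\zeta(w)$. This means that $y$ is a unimodular multiple of $x$, which was excluded.

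Therefore $x_j=\xi_jz$ and $y_j=\eta_jz$ for some $z\ne0$ and some $\xi,\eta\in\mathbb C^2$. By (5) and continuity, $|\xi_0+w\xi_1|=|\eta_0+w\eta_1|$ on the whole unit circle. Comparing Fourier coefficients of the squares yields
$$\xi\xi^*-\eta\eta^*=\operatorname{diag}(\kappa,-\kappa),\qquad\kappa\in\mathbb R .$$
If $\kappa=0$, then $\eta$ is a unimodular multiple of $\xi$, which is again excluded. So $\kappa\ne0$. Then $\xi_1$ or $\eta_1$ is nonzero, and hence $z\in L^2[0,2\pi/s]$. Finally, (4) follows from $x=\xi_0z+\xi_1\mathrm T_{t_0}z$ and $y=\eta_0z+\eta_1\mathrm T_{t_0}z$. ∎

### 2. Imposing a Recurrence

A *quadratic recurrence* in $\mathbb C^d$ is a finite list of equations
$$\operatorname{Re}\big(P(a,a')\,\overline{Q(a,a')}\big)=0,\qquad (a,a')\in\mathbb C^d\times\mathbb C^d, \tag{6}$$
each given by two linear forms $P,Q$ on $\mathbb C^{2d}$. A *solution* is a sequence $\{a(n)\}_{n\in\mathbb Z}$ such that every pair $(a(n),a(n+1))$ satisfies all equations.

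**Condition P:** A quadratic recurrence satisfies Condition P if, whenever a pair $(a,a')$ satisfies all its equations, $a=0$ holds if and only if $a'=0$.

Given such a recurrence, we add two more groups of masks. Let
$$\Gamma=\{ks,\ ks+\tfrac12:\ k\in\mathbb Z,\ -4d\le k<8d\},\qquad C_{j,\nu}=\sum_{k=0}^3(-i)^{\nu k}E_{(4j+k)s}.$$
The second group is
$$C_{j,\nu},\quad C_{j,\nu}+E_\gamma,\quad C_{j,\nu}+iE_\gamma,\qquad 0\le j<d,\quad \nu\in\{1,2\},\quad\gamma\in\Gamma. \tag{B}$$
The third group has one mask for each equation (6). If $P_j,Q_j$ are the coefficients of $P,Q$, this mask is
$$\sum_{j=0}^{2d-1}\big(P_jE_{4js}+Q_jE_{(4j+2)s}\big). \tag{C}$$

**Theorem 4:** *Let a quadratic recurrence satisfy Condition P. Then the system with sampling interval $\beta$ and masks (A), (B), (C) is injective if and only if the recurrence has no nonzero solution in $\ell^2(\mathbb Z;\mathbb C^d)$.*

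*Proof:* By Lemma 3, the system fails to be injective if and only if $z$ and $\mathrm T_{t_0}z$ have the same measurements for some nonzero $z\in L^2[0,2\pi/s]$. By (3), their measurements under (A) always agree. We now examine (B) and (C).

Define the blocks
$$B_n=\{n\beta+ks,\ n\beta+ks+\tfrac12:\ 0\le k<4d\},$$
so that $n\beta+\Gamma=B_{n-1}\cup B_n\cup B_{n+1}$. Put
$$Z_{j,\nu}(n)=\sum_{k=0}^3(-i)^{\nu k}\,\hat z\big(n\beta+(4j+k)s\big).$$
Call block $n$ *clean* if $Z_{j,\nu}(n)=0$ for all $0\le j<d$ and $\nu=1,2,3$. Equivalently, there is a vector $a(n)\in\mathbb C^d$ with
$$\hat z\big(n\beta+(4j+k)s\big)=a_j(n),\qquad 0\le j<d,\quad k=0,1,2,3. \tag{7}$$

By (3), the mask $C_{j,\nu}$ produces the complex sample $Z_{j,\nu}(n)$ from $z$, and $Z_{j,\nu+1}(n)$ from $\mathrm T_{t_0}z$. By polarization, the measurements under (B) agree at index $n$ if and only if
$$|Z_{j,\nu}(n)|=|Z_{j,\nu+1}(n)|,\qquad \big(Z_{j,\nu+1}(n)-w(\omega)Z_{j,\nu}(n)\big)\,\overline{\hat z(\omega)}=0 \tag{8}$$
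for all $j$, for $\nu=1,2$, and for all $\omega\in n\beta+\Gamma$.

If blocks $n$ and $n+1$ are clean, then the mask (C) gives the measurement $|P+Q|^2$ for $z$ and $|P-Q|^2$ for $\mathrm T_{t_0}z$ at index $n$. Here $P$ and $Q$ are evaluated at $(a(n),a(n+1))$. These two measurements agree if and only if (6) holds.

Assume first that $a$ is a nonzero $\ell^2$ solution. The functions $e^{-ikst}$, $k\in\mathbb Z$, form an orthogonal basis of $L^2[0,2\pi/s]$. So there is a nonzero $z$ in this space which satisfies (7) for all $n$. All blocks are clean, hence (8) holds, and the measurements under (C) agree. The system is not injective.

Conversely, assume that $z\ne0$ and $\mathrm T_{t_0}z$ have the same measurements. Call block $n$ *active* if it contains two points at which $\hat z$ is nonzero and $w$ takes different values. Inserting these two points into (8) at the indices $n-1$, $n$ and $n+1$ shows:

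$$\text{an active block and both of its neighbours are clean.} \tag{9}$$

By Parseval's identity,
$$\sum_{k\in\mathbb Z}\hat z(ks+\tfrac12)\,\overline{\hat z(ks)}=\frac{2\pi}{s}\int_0^{2\pi/s}e^{-it/2}|z(t)|^2dt .$$
The right side has positive real part because $s>2$. So $\hat z(ks)\hat z(ks+\frac12)\ne0$ for some $k$. By (3), the block $n$ containing these two points is active. By (9) it is clean, and $a(n)\neq0$ because $\hat z(ks)\ne0$.

The neighbouring blocks are clean as well, so the pairs $(a(n-1),a(n))$ and $(a(n),a(n+1))$ satisfy the recurrence. Condition P gives $a(n\pm1)\ne0$. But a clean block with a nonzero vector is active, by (3) and (7). By induction in both directions, all blocks are clean and $a$ is a nonzero solution. It lies in $\ell^2$ by Parseval's identity. ∎

### 3. From Affine Rules to Recurrences

An *automaton* has states $\sigma\in[0,1]^D$ and finitely many rules. Rule $l$ consists of a *gain* $\gamma_l\in\{\frac12,1,2\}$ and finitely many real affine equations
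$$c_0+c\cdot\sigma+c'\cdot\sigma'=0. \tag{10}$$
A *run* is a sequence of states $\sigma(n)$ and amplitudes $v(n)>0$, $n\in\mathbb Z$, with the following property. For each $n$ there is a rule $l$ whose equations hold for $(\sigma(n),\sigma(n+1))$ and for which $v(n+1)=\gamma_lv(n)$. The *energy* of the run is $\sum_nv(n)^2$.

**Lemma 5:** *For every automaton there is a quadratic recurrence which satisfies Condition P and which has a nonzero $\ell^2$ solution if and only if the automaton has a run of finite energy.*

*Proof:* The vector $a$ has the coordinates $v$, $f_1,\dots,f_D$, $e_1,\dots,e_D$, and one coordinate $b_l$ for each rule. For any two coordinates $X,Y$ of $(a,a')$ we impose $\operatorname{Re}(X\,\overline{iY})=0$. These equations say that $(a,a')$ is a unimodular multiple of a real vector. Since (6) is invariant under unimodular factors, it suffices to describe the remaining equations for real vectors.

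On both $a$ and $a'$ we impose
$$f_k(v-f_k)=e_k^2,\qquad b_lb_{l'}=0\quad(l\ne l'),\qquad\Big(v-\sum_lb_l\Big)^2=0. \tag{11}$$
We further impose
$$\Big(v'-\sum_l\gamma_lb_l\Big)^2=0,\qquad b_l\,\big(c_0v+c\cdot f+\gamma_l^{-1}c'\cdot f'\big)=0, \tag{12}$$
the latter for each equation (10) of each rule $l$. The first equation in (11) has the form (6) with $P=f_k+ie_k$ and $Q=v-f_k-ie_k$. Each of the others is a product of two real linear forms, which we take as $P$ and $Q$.

If $v=0$, then (11) forces $a=0$. Then (12) gives $v'=0$, and so $a'=0$. If $v\neq0$, then (11) shows that $\sigma=f/v$ lies in $[0,1]^D$, that exactly one $b_l$ is nonzero, and that $b_l=v$. In this case (12) says that $v'=\gamma_lv\ne0$ and that $(f/v,f'/v')$ obeys rule $l$. Thus Condition P holds, and every nonzero solution, divided by $v(0)$, yields a run.

Conversely, a run yields a solution: put $f=v\sigma$ and $e_k=v\sqrt{\sigma_k(1-\sigma_k)}$, and put $b_l=v$ for the rule used and $b_l=0$ for the others. In any solution, every coordinate of $a(n)$ has modulus at most $|v(n)|$. So square summability corresponds to finite energy. ∎

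### 4. Running a Program

**Lemma 6:** *Let $\Omega$ be given by (2). There are automata $\mathcal A_r$, $r\in[0,1]$, such that $\mathcal A_r$ has a run of finite energy if and only if $r\notin\Omega$. The parameter occurs in just one equation, which sets one coordinate of $\sigma$ equal to $r$. If $\Omega$ is effective, all other coefficients are rational.*

*Proof:* Consider the following program, which reads a binary expansion of $r$. For $j=1,2,\dots$ in turn, it reads more and more digits of $r$ and lists more and more of the intervals $J_{j,l}$. As soon as the closed dyadic interval given by the digits read so far lies in one of the listed intervals, it passes once through a *marked* control state and moves on to $j+1$.

Stage $j$ ends if and only if $r\in\bigcup_lJ_{j,l}$. So the program never halts, and it passes through the marked state infinitely often if and only if $r\in\Omega$. This holds for every binary expansion of $r$.

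We run the program on a machine with finitely many control states, an input stream, and three infinite binary stacks. Stacks 1 and 2 initially contain zeros. They hold the two halves of a Turing tape in the usual way [11]. Stack 3 initially contains a binary encoding of the list $\{J_{j,l}\}$. If $\Omega$ is effective, it contains zeros and the list is computed instead. In each control state, the machine either pushes a given bit, or pops a bit from a stack or from the input and branches on it.

The states of $\mathcal A_r$ are
$$\sigma=(q,\sigma_1,\sigma_2,\sigma_3,\sigma_{\rm in},u,\delta,\mu).$$
The coordinate $q$ holds the control state, labelled by a rational number in $[0,1]$. A stack with bits $b_1,b_2,\dots$ is stored as $\sigma_k=\sum_j2b_j3^{-j}$. The instructions become affine equations:

- Pushing $b$ is $3\sigma_k'=2b+\sigma_k$.
- Popping $b$ is $3\sigma_k=2b+\sigma_k'$. Since $\sigma_k'\in[0,1]$, this is possible exactly when $b$ is the top bit.
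- Reading the input bit $b$ is $2\sigma_{\rm in}=b+\sigma_{\rm in}'$. At least one value of $b$ is possible, and the bits read form a binary expansion of the initial value of $\sigma_{\rm in}$.

There are three kinds of rules. Coordinates for which no change is stated keep their values.

- *Idle*, with gain $2$. It requires $\mu=0$, that $q$ and the stacks have their initial values, and that $\sigma_{\rm in}=r$, $u=1$, $\delta=0$. The value $\mu'$ is free.
- *Step*, with gain $\frac12$. There is one such rule for each pushing state and two for each popping state. It requires $\mu=1$, $\delta=0$ and the appropriate value of $q$. It executes the instruction, updates $q$, and sets $u'=u/4$. It sets $\delta'=1$ if $q$ is marked and $\delta'=0$ otherwise.
- *Pause*, with gain $1$. It requires $\mu=1$ and sets $\delta'=\delta-u$.

In every run, $\mu(n)\in\{0,1\}$ is nondecreasing. If $\mu$ is constant, then $v$ is positive and monotone on $\mathbb Z$, and the energy is infinite. Otherwise, after a shift and a rescaling, we have $\mu(n)=0$ exactly for $n<0$, and $v(n)=2^n$ for $n\le0$. At time $0$ the machine is then in its initial configuration.

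By induction, for $n\ge0$ we have $u(n)=v(n)^2=4^{-k}$, where $k$ is the number of steps made so far, and $\delta(n)$ is an integer multiple of $u(n)$. If $\delta(n)=0$, then only step rules apply, and at least one does. If $\delta(n)>0$, then the pause rule applies and no other. So runs of this kind exist, and each of them follows the program.

The times $n<0$ contribute $1/3$ to the energy. The times at which a step is made contribute $\sum_{k\ge0}4^{-k}=4/3$. Each marked step is followed by exactly $1/u$ pauses with $v^2=u$, which together contribute $1$. The energy is therefore
$$\tfrac53+\text{(number of passages through the marked state)},$$
and it is finite if and only if $r\notin\Omega$. ∎

### Overall Construction

*Proof of Theorem 1, (a) ⇒ (c):* Apply Lemma 6, Lemma 5 and Theorem 4 in this order. The resulting system $\mathcal S_r$ is injective if and only if $r\in\Omega$. Its sampling interval is an integer and its frequencies are rational.

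The parameter enters only through the equation $b_{\rm idle}(f_{\rm in}-rv)=0$ in (12). By (C), the corresponding mask has the form $E_\lambda+E_{\lambda'}-rE_{\lambda''}$. If $\Omega$ is effective, all other coefficients lie in $\mathbb Q+i\mathbb Q$.

Neither $d$ nor the number $M_0$ of masks in (B) and (C) depends on $s$. So $R=6+M_0/(4sd)$, which is less than $6+\epsilon$ for large $s$. ∎

## 5. MEASUREMENTS WITHOUT MASKS

The masks can be absorbed into the generator of the signal space. As in [9], we say that $g$ satisfies *Condition G* if $|g(t)|\le C(1+|t|)^{-1-\eta}$ for some $C,\eta>0$.

**Corollary 7:** *For every $G_\delta$ set $\Omega\subset[0,1]$ there are a rational $\beta'>0$ and functions $g_0,g_1$ satisfying Condition G with the following properties. For each $r\in[0,1]$ and $g=g_0+rg_1$, the functions $g(t)e^{int}$ form a Riesz basis of their closed span $\mathcal G_1$. The samples $\{|\hat x(k\beta')|\}_{k\in\mathbb Z}$ determine every $x\in\mathcal G_1$ up to a constant phase if and only if $r\in\Omega$.*

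*Proof:* Take the systems $\mathcal S_r$ from Section 4, and number the masks $p_0,\dots,p_{M-1}$ with $p_0=E_0=1$. By repeating $p_0$, we may assume that $M$ and $\beta$ are coprime. Put $\beta'=\beta/M$, so that the numbers $m\beta'$, $0\le m<M$, are distinct modulo $1$.

Choose a Schwartz function $\psi$ such that $\hat\psi(0)=1$ and $\hat\psi$ is supported in $(-1/M,1/M)$. Let $\tilde p_m$ be the $2\pi$-periodic extension of $p_m|_{[0,2\pi)}$, and set
$$g(t)=\psi(t)\sum_{m=0}^{M-1}\tilde p_m(t)\,e^{im\beta't}.$$
This function has the form $g_0+rg_1$, where $g_0$ and $g_1$ satisfy Condition G.

Poisson summation gives $\sum_kg(t+2\pi k)=1/(2\pi)$. By Condition G, a fixed finite part of this sum already has modulus at least $1/(4\pi)$ on $[0,2\pi]$. So $\sum_k|g(t+2\pi k)|^2$ is bounded above and bounded away from zero. This is the Riesz basis property, and $A\mapsto gA$ maps the $2\pi$-periodic, locally square integrable functions bijectively onto $\mathcal G_1$.

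For such a periodic function $B=\sum_jB_je^{ijt}$ we have $\widehat{\psi B}(\omega)=\sum_jB_j\hat\psi(\omega-j)$. At a point $\omega\in\frac1M\mathbb Z$, this equals $B_\omega$ if $\omega$ is an integer and $0$ otherwise. Therefore
$$\widehat{gA}\big((nM+m)\beta'\big)=\frac1{2\pi}\int_0^{2\pi}p_m(t)A(t)e^{-in\beta t}dt .$$
Up to a fixed factor, the intensities of $gA$ on $\beta'\mathbb Z$ are thus the measurements of $A|_{[0,2\pi]}$ under $\mathcal S_r$. ∎

## 6. A LOWER BOUND ON THE SAMPLING RATE

Although injectivity cannot be tested in general, the following necessary condition holds for all structured modulations.

**Theorem 8:** *If a system with masks (1), with arbitrary complex $\alpha_{m,k}$ and $\lambda_k$, is injective on $L^2[0,2\pi]$, then $R\ge3$.*

*Proof:* Suppose that $M<3\beta$. Replacing $\beta$ by $N\beta$ and each $p_m$ by the masks $p_mE_{k\beta}$, $0\le k<N$, does not change the measurements. By taking $N$ large and adding zero masks, we may assume that $M=3K-2$, where $K=\lfloor\beta\rfloor\ge1$.

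Put $L=2\pi/\beta$. We identify a signal $x$ supported in $[0,KL]\subset[0,2\pi]$ with the column vector $X(\theta)=(x(\theta+kL))_{k=0}^{K-1}$, $0<\theta<L$. Then
$$\widehat{p_mx}(n\beta)=X_m[n]:=\int_0^LH_m(\theta)X(\theta)e^{-in\beta\theta}d\theta ,$$
where $H_m(\theta)=(p_m(\theta+kL))_{k=0}^{K-1}$ is a row of exponential sums. It suffices to find linearly independent $U,V$ with
$$\operatorname{Re}\big(U_m[n]\,\overline{V_m[n]}\big)=0\qquad\text{for all }m,n, \tag{13}$$
because $U+V$ and $U-V$ then have the same measurements.

Exponential sums form an integral domain. So there is a nonzero vector $V$ of exponential sums with $H_mV=0$ for $m<K$. This settles (13) for these $m$, and $2K-1$ values of $m$ remain. Since
$$\int_0^Le^{-i(\lambda+n\beta)\theta}d\theta=\frac{1-e^{-i\lambda L}}{i(\lambda+n\beta)}\qquad(\lambda+n\beta\ne0),$$
there are polynomials $\pi_m$, a real polynomial $\chi$ and a finite set $\mathcal N\subset\mathbb Z$ such that $\overline{V_m[n]}=\pi_m(n)/\chi(n)$ for $n\notin\mathcal N$.

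Let $U$ be smooth with compact support in $(0,L/2)\cup(L/2,L)$, and write $\partial=d/d\theta$. Then $\pi_m(n)U_m[n]=\int_0^LF_m(\theta)e^{-in\beta\theta}d\theta$ with
$$F_m=\pi_m\big(\partial/(i\beta)\big)(H_mU).$$
All these numbers are purely imaginary if
$$F_m(\theta)+\overline{F_m(L-\theta)}=0,\qquad0<\theta<L/2,\quad m\ge K. \tag{14}$$
So (14) implies (13) for $n\notin\mathcal N$. In terms of $Y(\theta)=(U(\theta),\overline{U(L-\theta)})$, condition (14) is a system $\mathcal LY=0$ of $2K-1$ linear differential equations in $2K$ unknown functions, with entire coefficients. Let its order be at most $\nu$.

We solve it by a classical counting argument for underdetermined systems (cf. [15, Sec. 2.3.8]). By the Leibniz rule, $\mathcal L\partial^j=\sum_{k=0}^{j+\nu}\partial^k\circ G_{k,j}$ with matrices $G_{k,j}$ of entire functions. Put $G_{k,j}=0$ for $k>j+\nu$. For vectors $A_j$ of entire functions and $\varphi\in C_c^\infty(0,L/2)$, the ansatz
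$$Y=\sum_{j=0}^J\partial^j(A_j\varphi)\qquad\text{gives}\qquad\mathcal LY=\sum_{k=0}^{J+\nu}\partial^k\Big(\varphi\sum_{j=0}^JG_{k,j}A_j\Big).$$
The conditions $\sum_jG_{k,j}A_j=0$ are $(2K-1)(J+\nu+1)$ linear equations in $2K(J+1)$ unknowns over the integral domain of entire functions. For large $J$ they have a nonzero solution.

The differential operator $\varphi\mapsto Y$ is then nonzero on every subinterval of $(0,L/2)$. By choosing functions $\varphi$ with disjoint supports, we obtain an infinite dimensional real space of solutions $U$ of (14). Some nonzero $U$ in this space also satisfies the finitely many real linear conditions (13) with $n\in\mathcal N$. Since $U$ vanishes near $0$ and the analytic vector $V$ does not, the two are linearly independent. ∎

## 7. DISCUSSION

The bound of Theorem 8 is within a factor $4/3$ of the best possible, by a known two-line argument (cf. [16]). The masks $1$ and $e^t$ with $\beta=\frac12$ have $R=4$ and determine $|\hat x|$ on $\mathbb R$ and on $\mathbb R+i$. If nonzero signals $x,y$ give the same data, then reflection in these two lines shows that the zeros and poles of $\hat x/\hat y$ are $2i$-periodic. There can be none, because the nonzero zeros $\zeta$ of $\hat x$ and of $\hat y$ satisfy $\sum|\operatorname{Im}(1/\zeta)|<\infty$ [17]. So $\hat x/\hat y=e^{a\omega+b}$, and this function is unimodular on both lines only if it is constant. The infimum of the rates of injective systems therefore lies in $[3,4]$. Its exact value is not determined here.

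Theorem 1 and Corollary 2 concern the recovery of *every* signal. By Lemma 3, the systems of Section 4 always determine each signal which does not vanish almost everywhere on $(2\pi/s,t_0)$. So these results do not rule out practical criteria for the recovery of almost every signal, as in [8, 9]. They also leave open whether injectivity is decidable among rational systems with $R\le6$.

## 8. APPENDIX A – FINITE SECTIONS

Let $x_j$ denote the coefficients of $x$ in the orthonormal basis $e^{ijt}/\sqrt{2\pi}$ of $L^2[0,2\pi]$. For $l,N\ge1$ put $\Delta_l(x,y)=\max_{|j|,|k|\le l}|x_jy_k-x_ky_j|$ and
$$\varrho_{l,N}=\min_{\|x\|,\|y\|\le1}\ \max\Big\{\frac1l-\Delta_l(x,y),\ \max_{m,\,|n|\le N}\big|c_n^{(m)}(x)-c_n^{(m)}(y)\big|\Big\}\ \ge 0 .$$
The minimum exists, because the function being minimized is weakly continuous and the unit ball is weakly compact.

**Lemma 9:** *A system is injective if and only if for every $l$ there is an $N$ with $\varrho_{l,N}>0$. Consequently, (b) implies (a) in Theorem 1, and injectivity of rational systems is in $\Pi^0_2$.*

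*Proof:* A non-injective system has two linearly independent signals with the same measurements. Indeed, if an ambiguous pair is dependent, we may write it as $x\neq0$ and $y=cx$ with $|c|<1$. Then all measurements of $x$ vanish, and we can use the pair $x',x'+x$ for any $x'$ independent of $x$. After scaling the independent pair into the unit ball, we have $\Delta_l\ge1/l$ for some $l$. So $\varrho_{l,N}=0$ for all $N$.

Conversely, suppose that $\varrho_{l,N}=0$ for some $l$ and all $N$. The sets of minimizers are nonempty, weakly compact and decreasing in $N$. A pair in their intersection is linearly independent and has equal measurements. This proves the criterion.

The number $\varrho_{l,N}$ depends on the system only through the finitely many functions $p_mE_{n\beta}$, $|n|\le N$. It is locally Lipschitz in these functions with respect to the norm of $L^2[0,2\pi]$. For a family as in (b), the sets $\{r:\varrho_{l,N}>0\}$ are therefore open in $[0,1]$, and $\Omega=\bigcap_l\bigcup_N\{r:\varrho_{l,N}>0\}$ is a $G_\delta$ set.

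For a rational system, the norms and Fourier coefficients of these functions are computable. So the functions can be effectively approximated in $L^2$, to any accuracy, by finite Fourier sums. After this replacement, $\varrho_{l,N}$ is the minimum of an explicit Lipschitz function on a product of two finite dimensional balls. It can be approximated by a finite grid search with a known error. Hence $\varrho_{l,N}>0$ holds if and only if a finite computation certifies it, and the criterion has the form $\Pi^0_2$. ∎
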